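# A SHARP EFFICIENCY CRITERION FOR PILOT-BASED SAMPLING IN STOCHASTIC RECURSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed-step stochastic recursion can choose its own sample sizes by drawing a pilot sample at each iterate and then sampling until the estimated variance of the mean falls below $\alpha$ times the squared norm of the pilot mean. Hashemi, Ghosh, and Pasupathy (2014) proposed this rule and left its convergence and efficiency open. We give a necessary and sufficient condition for efficiency. We assume a contractive mean recursion that is differentiable at the root, noise with bounded density, bounded eighth moments and covariance continuous at the root, and a minimum sample size that diverges subgeometrically. The error times the square root of the work is bounded in probability if and only if a Lyapunov exponent $\lambda$ is negative, and it then has a limit law. When the pilot is drawn separately and the step size tends to zero, the critical tolerance is $\alpha_*=\mathbb E\|W\|^2/(\mathbb E\|W\|)^2$, where $W$ is centered normal with the noise covariance. In one dimension, $\alpha_*=\pi/2$. The mean squared error summed over $n$ units of work is $O(\log n)$ if and only if $\lambda<0$ and the dimension is at least three.

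## 1 INTRODUCTION AND MOTIVATION

We seek the zero $\theta^*$ of a function $h:\mathbb R^d\to\mathbb R^d$ that can be observed only through a stochastic simulation. Simulation optimization is the case in which $h$ is a gradient. A sampling-controlled stochastic recursion takes the form

$$\theta_{k+1}=\theta_k-\frac1\beta\,\tilde h_{M_k}(\theta_k),\tag{SCSR}$$

where $\tilde h_m(\theta)$ is the mean of $m$ observations at $\theta$. The step size is fixed, so the sample sizes $M_k$ must remove the noise. Pasupathy et al. (2018) show that suitable geometric schedules attain the canonical Monte Carlo rate. The admissible growth factors depend on the unknown function, which makes it natural to let the data choose $M_k$.

Hashemi, Ghosh, and Pasupathy (2014) do so with the sequential sampling of Chow and Robbins (1965). They analyze two rules. One needs a prescribed sequence of accuracies, and the other needs the unknown value $h(\theta_k)$. They close with an implementable rule, their equation (21), in which a *pilot* of size $M_{k-1}$ estimates $h(\theta_k)$. If $V_k$ is the pilot mean, $\hat\sigma_m^2$ the trace of the sample covariance, and $\gamma_k$ a minimum sample size, the rule is

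$$M_k=\inf\Big\{m\ge\gamma_k:\ \frac{\hat\sigma_m^2(\theta_k)}{m}<\alpha\|V_k\|^2\Big\}.\tag{1}$$

They expect (1) to be consistent and efficient, and they leave the question open. They also discuss a two-stage rule drawn from Byrd et al. (2012), which uses the pilot's own variance estimate $\hat\sigma^2_{\rm pilot}$. With the same tolerance and minimum size, it reads

$$M_k=\max\Big\{\gamma_k,\ \Big\lceil\frac{\hat\sigma^2_{\rm pilot}}{\alpha\|V_k\|^2}\Big\rceil\Big\}.\tag{2}$$

Both rules contain a feedback loop. A pilot mean that is large by chance produces a small sample. The next pilot is then noisier, and so is more likely to be large again. Efficiency depends on whether the contraction of the recursion overcomes this loop.

Earlier analyses do not decide this. Byrd et al. (2012) and Bollapragada, Byrd, and Nocedal (2018) prove rates for tests stated in terms of the true gradient. Shashaani, Hashemi, and Pasupathy (2018) prove consistency of a trust-region method with sequential sampling, using a growing minimum sample size. The closest work we know is that of Jastrzębski (2026). He sets the accuracy of each estimate from the preceding one, adds an inertia term that limits the growth of the sample size, and assumes a known variance bound. He obtains linear convergence and sample complexity bounds under a sufficient condition derived from a quadratic Lyapunov function. We treat (1) and (2) with estimated variance and no inertia, and our condition is necessary as well as sufficient.

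**Remark 1** Expressing a growth rate as an average over a normalized Markov chain goes back to Furstenberg (1963). Auger and Hansen (2016) use this device for scale-invariant search algorithms. We also use the tail theorem of Kesten (1973) and Goldie (1991), which Gürbüzbalaban, Şimşekli, and Zhu (2021) apply to stochastic gradient descent with fixed batch size. Here the heavy tails are created by the sampling rule, and they occur even with additive normal noise.

### 1.1 Contributions

Under Assumptions 2.1–2.3 below, we prove the following for both rules. The pilot may be separate from the main sample or share observations with it, except where stated.

(1) The recursion is always consistent. It attains the canonical rate in probability if and only if $\lambda<0$. The exponent $\lambda$ depends only on $\alpha$, $\beta$, the type of pilot, and the Jacobian and noise covariance at the root. When $\lambda<0$ we identify the limit law of the normalized error (Theorem 1).

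(2) For a separate pilot and all sufficiently small steps, the recursion is efficient if $\alpha<\alpha_*$ and inefficient if $\alpha>\alpha_*$. The constant $\alpha_*$ exceeds one and does not depend on $h$ (Theorem 2).

(3) The cumulative mean squared error has the canonical order $\log n$ if and only if $\lambda<0$ and $d\ge3$, and we give its exact constant (Theorem 3). In one and two dimensions, no admissible $\alpha$ and $\beta$ give mean squared error $O(1/n)$ at budget $n$.

## 2 NOTATION AND BASICS

The norm $\|\cdot\|$ is Euclidean. We write $\xrightarrow{\rm p}$ and $\xrightarrow{\rm d}$ for convergence in probability and in distribution. Constants $C<\infty$ and $\omega\in(0,1)$ may change from line to line. They never depend on the iteration or the current state.

**Assumption 2.1** There are $0<l_0\le l_1$ such that, for all $\theta\in\mathbb R^d$,

$$(\theta-\theta^*)^Th(\theta)\ge l_0\|\theta-\theta^*\|^2,\qquad\|h(\theta)\|\le l_1\|\theta-\theta^*\|.$$

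The function $h$ is differentiable at $\theta^*$ with Jacobian $H$, and $\beta>l_1^2/(2l_0)$.

**Assumption 2.2** Given the past, the observations in iteration $k$ are i.i.d. copies of $Y(\theta_k)$. Here $\mathbb EY(\theta)=h(\theta)$ and $\sup_\theta\mathbb E\|Y(\theta)-h(\theta)\|^8<\infty$. The vector $Y(\theta)$ has a density bounded uniformly in $\theta$, and its covariance $\Sigma(\theta)$ is continuous at $\theta^*$.

**Assumption 2.3** The integers $4\le\gamma_0\le\gamma_1\le\cdots$ satisfy $\gamma_k\to\infty$ and $\gamma_{k+1}/\gamma_k\to1$. The initial values $\theta_1$ and $M_0\ge\gamma_0$ are fixed.

Some restriction on atoms of the noise is needed, because (1) never stops when $V_k=0$. Assumption 2.3 ensures that any geometric growth of $M_k$ comes from the rule itself.

The main sample in iteration $k$ consists of the first $M_k$ terms of a stream $Y_1,Y_2,\ldots$ observed at $\theta_k$. A *shared* pilot uses the first $M_{k-1}$ terms of this stream. A *separate* pilot uses the first $M_{k-1}$ terms of an independent stream. We measure work by

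$$\Gamma_k=\sum_{j=1}^k(M_{j-1}+M_j).$$

This counts the observations exactly for a separate pilot, and within a factor of two for a shared pilot.

**Definition 1** *(Efficiency)* The recursion is efficient if $\sqrt{\Gamma_k}\,\|\theta_{k+1}-\theta^*\|=O_p(1)$.

This is the canonical rate in terms of realized work, as in Pasupathy et al. (2018). Corollary 4 treats the deterministic normalization used by Hashemi, Ghosh, and Pasupathy (2014).

From now on we translate so that $\theta^*=0$, and put

$$\eta=1/\beta,\quad A=I-\eta H,\quad\Sigma=\Sigma(0),\quad\sigma^2=\operatorname{tr}\Sigma,\quad a=\sqrt\alpha/\sigma.$$

The matrix $\Sigma$ is nonsingular. With $q=(1-2\eta l_0+\eta^2l_1^2)^{1/2}<1$, Assumption 2.1 gives $\|\theta-\eta h(\theta)\|\le q\|\theta\|$ and $\|h(\theta)\|\ge l_0\|\theta\|$. The same bounds hold with $H\theta$ in place of $h(\theta)$.

**Definition 2** *(Gaussian model)* Let $W,W_j,W_j'$ be independent $N(0,\Sigma)$ vectors. The model with cap $c\in(0,\infty]$ has nonzero states $\xi_j=(x_j,t_{j-1})\in\mathbb R^d\times[0,\infty)$, which evolve by

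$$t_j=\min\{c,\ a\|Hx_j+t_{j-1}W_j\|\},\qquad x_{j+1}=Ax_j-\eta t_jZ_j.\tag{3}$$

Here $Z_j=\chi_jW_j+(1-\chi_j^2)^{1/2}W_j'$. We set $\chi_j=0$ for a separate pilot and $\chi_j=\min\{t_j/t_{j-1},\,t_{j-1}/t_j\}$ for a shared pilot.

Write $|(x,t)|=\|x\|+t$. When $c=\infty$, the ratios $U_j=x_j/t_{j-1}$ and $\rho_j=t_j/t_{j-1}$ satisfy

$$\rho_j=a\|HU_j+W_j\|,\qquad U_{j+1}=AU_j/\rho_j-\eta Z_j.\tag{4}$$

Lemma 3.2 shows that the Markov chain $U_j$ has a unique invariant law $\Pi$. The *Lyapunov exponent* is

$$\lambda=\int\ell\,d\Pi,\qquad\text{where }\ell(u)=\mathbb E\log(a\|Hu+W\|).\tag{5}$$

Besides standard martingale and weak convergence theory, we use four published results.

(F1) A sum of $m$ independent vectors in $\mathbb R^d$, each with density at most $b$, has density at most $e^{d/2}b\,m^{-d/2}$ (Bobkov and Chistyakov 2014).

(F2) For every $z$, $\|z+W\|$ stochastically dominates $\|W\|$ (Anderson 1955). The two laws differ when $z\ne0$, since their second moments differ.

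(F3) The partial sums of a stationary, ergodic, integrable real sequence with mean zero almost surely visit $[-1,1]$ infinitely often (Atkinson 1976).

(F4) Let $B_i>0$ be i.i.d., with a density and all positive moments finite. Suppose $\mathbb E\log B_1<0$ and $\mathbb EB_1^\kappa=1$ for some $\kappa>0$. Then $R=(1+\sum_{j\ge1}B_1^2\cdots B_j^2)^{1/2}$ satisfies $y^\kappa\,\mathbb P(R>y)\to C_0\in(0,\infty)$ (Kesten 1973, Goldie 1991).

## 3 MAIN RESULTS

Throughout this section, Assumptions 2.1–2.3 hold and $M_k$ is given by (1) or (2). Either type of pilot is allowed unless stated otherwise.

**Theorem 1**

(i) For every $\alpha>0$, $\mathbb E\|\theta_k\|^4=O(\gamma_k^{-2})$. In particular, $\theta_k\to0$ a.s. if $\sum_k\gamma_k^{-2}<\infty$.

(ii) If $\lambda<0$, the recursion is efficient. Moreover, $\theta_k\to0$ geometrically fast a.s., $k^{-1}\log\Gamma_k\xrightarrow{\rm p}2|\lambda|$, and

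$$\sqrt{\Gamma_k}\,\theta_{k+1}\xrightarrow{\rm d}U_1\Big(1+2\sum_{j\ge0}(\rho_0\rho_{-1}\cdots\rho_{-j})^2\Big)^{1/2},\tag{6}$$

where $(U_j,\rho_j)_{j\in\mathbb Z}$ is the stationary version of (4).

(iii) If $\lambda\ge0$, then $\sqrt{\Gamma_k}\,\|\theta_{k+1}\|\xrightarrow{\rm p}\infty$ and $k^{-1}\log\Gamma_k\xrightarrow{\rm p}0$.

The proof uses four lemmas. Put $\tau_k=M_k^{-1/2}$. The states $X_k=(\theta_k,\tau_{k-1})$ form a time-inhomogeneous Markov chain. Let $\mathbb P_k$ and $\mathbb E_k$ condition on everything before iteration $k$. Within that iteration, let $S_m=\sum_{i\le m}(Y_i-h(\theta_k))$. Define

$$\hat U_k=\frac{\theta_k}{\tau_{k-1}},\qquad\hat\rho_k=\frac{\tau_k}{\tau_{k-1}},\qquad\hat Z_k=\frac{S_{M_k}}{\sqrt{M_k}},$$

$$\mu_k=\gamma_k+|X_k|^{-2},\qquad D_k=\|\theta_k\|^2(M_{k-1}+M_k).$$

The recursion gives

$$\|\theta_{k+1}\|\le q\|\theta_k\|+\eta\tau_k\|\hat Z_k\|.\tag{7}$$

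**Lemma 3.1** Let $d_*=\min\{d,3\}$. Let $r=1/4$ if $d\le2$, and $r=21/20$ if $d\ge3$. For all $k\ge1$ and $\delta>0$:

(i) $\mathbb P_k(\|V_k\|\le\delta|X_k|)\le C\delta^{d_*}$;

(ii) $\mathbb E_k(M_k/\mu_k)^r+\mathbb E_k(\mu_k/M_k)^{1/8}+\mathbb E_k\|\hat Z_k\|^4\le C$;

(iii) $\mathbb E_k(|X_{k+1}|/|X_k|)^{1/8}+\mathbb E_k(M_k/M_{k-1})^{1/4}\le C$;

(iv) $\mathbb E\|\theta_k\|^4\le C\gamma_k^{-2}$ and $\mathbb ED_k^r\le C$.

*Proof.* (i) Write $V_k/\tau_{k-1}=z+T_1+T_2$, where $z=h(\theta_k)/\tau_{k-1}$ and $T_1,T_2$ are the noise contributions of the two halves of the pilot. They are independent and have bounded third moments. By (F1) they have bounded densities, so each lies in any given ball of radius $y$ with probability at most $Cy^{d_*}$.

Since $|X_k|/\tau_{k-1}\le C(1+\|z\|)$, it suffices to bound the probability that $\|z+T_1+T_2\|\le\delta(1+\|z\|)$ for $\delta\le1/4$. The case $\|z\|\le1$ is immediate. Otherwise, the event forces $\|T_i\|\ge\|z\|/4$ for some $i$. Conditioning on that $T_i$ bounds the probability by $C\|z\|^{-3}(\delta\|z\|)^{d_*}\le C\delta^{d_*}$.

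(ii) Let $v^-$ and $v^+$ be the infimum and supremum of $\hat\sigma_m^2$ over $m\ge\gamma_{k-1}$ and over the streams of iteration $k$. Both rules satisfy

$$\max\Big\{\gamma_k,\frac{v^-}{\alpha\|V_k\|^2}\Big\}\le M_k\le\max\Big\{\gamma_k,1+\frac{v^+}{\alpha\|V_k\|^2}\Big\}.\tag{8}$$

The sample variances are U-statistics with variance $O(1/m)$, and they form a reverse martingale. Doob's inequality gives

$$\mathbb E_k(v^+)^4\le C,\qquad\mathbb E_k\big(v^\pm-\operatorname{tr}\Sigma(\theta_k)\big)^2\le C/\gamma_{k-1}.\tag{9}$$

Also, $4\hat\sigma_m^2$ is at least the average of $\|Y_{2i}-Y_{2i-1}\|^2$ over $i\le m/2$. By Jensen's inequality, $(4\hat\sigma_m^2)^{-1/8}$ is at most the average of $\|Y_{2i}-Y_{2i-1}\|^{-1/4}$. These variables have bounded second moments because the density is bounded. Doob's inequality for the averages gives $\mathbb E_k(v^-)^{-1/4}\le C$.

By (8),

$$\frac{M_k}{\mu_k}\le2+\frac{v^+|X_k|^2}{\alpha\|V_k\|^2},\qquad\frac{\mu_k}{M_k}\le1+\frac{\alpha\|V_k\|^2}{v^-|X_k|^2}.$$

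By (i), $|X_k|^2/\|V_k\|^2$ has bounded moments of every order below $d_*/2$. Since $1/r>1/4+2/d_*$, Hölder's inequality proves the first bound. The second follows from Cauchy–Schwarz and $\mathbb E_k\|V_k\|^2\le C|X_k|^2$.

For $j\in\mathbb Z$, the event $2^{j-1}\mu_k<M_k\le2^j\mu_k$ therefore has probability at most $C2^{-|j|/8}$. The Doob and Marcinkiewicz–Zygmund inequalities give $\mathbb E_k\max_{m\le n}\|S_m\|^8\le Cn^4$. Cauchy–Schwarz on each event yields $\mathbb E_k\|\hat Z_k\|^4\le C\sum_j2^{-|j|/16}$.

(iii) By (7), $|X_{k+1}|/|X_k|\le1+(\mu_k/M_k)^{1/2}(1+\eta\|\hat Z_k\|)$. Also, $\mu_k\le CM_{k-1}$. Apply (ii) and Cauchy–Schwarz.

(iv) By (7) and (ii),

$$(\mathbb E\|\theta_{k+1}\|^4)^{1/4}\le q(\mathbb E\|\theta_k\|^4)^{1/4}+C\gamma_k^{-1/2}.$$

The first bound follows because $\gamma_{k+1}/\gamma_k\to1$. The second follows from the first, from (ii), and from

$$\|\theta_k\|^2M_k\le(1+\gamma_k\|\theta_k\|^2)\frac{M_k}{\mu_k},\qquad\|\theta_{k+1}\|^2M_k\le2\|\theta_k\|^2M_k+2\eta^2\|\hat Z_k\|^2.\qquad\square$$

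The proof of (i) also gives

$$\mathbb P\big(\|Hx+tW\|\le\delta|(x,t)|\big)\le C\delta^{d_*}\quad\text{for all }(x,t)\ne0.\tag{10}$$

**Lemma 3.2** Let $c=\infty$. The chain $U_j$ has a unique invariant law $\Pi$, which is absolutely continuous. Uniformly in $\xi_0$, the law of $U_j$, $j\ge1$, is within $C\omega^j$ of $\Pi$ in total variation, and

$$\mathbb E\log(|\xi_N|/|\xi_0|)=N\lambda+O(1).\tag{11}$$

The stationary second moment of $\log\rho_0$ is bounded uniformly in $\beta$.

*Proof.* By symmetry, the event $\{2\le a\|W_0\|\le3,\ W_0^THx_0\ge0\}$ has probability bounded below. On this event $t_0\ge\max\{al_0\|x_0\|,2t_{-1}\}$, so $\chi_0\le1/2$. Given such a $W_0$, the vector $U_1=Ax_0/t_0-\eta Z_0$ is normal, with bounded mean and covariance between $\frac34\eta^2\Sigma$ and $\eta^2\Sigma$. Its density is thus bounded below on the unit ball. This is Doeblin's condition, which gives the invariant law and the geometric convergence. Since $\chi_0<1$ a.s., $U_1$ always has a density.

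By (10), $\mathbb E\|U_1\|^{1/2}\le C$ uniformly in $\xi_0$ and $\beta$. Also by (10), $\log(a\|Hu+W\|)-\log(1+\|u\|)$ is bounded in $L^2$ uniformly in $u$. These facts prove the last assertion. They also show that $Q\ell$ is bounded, where $Q$ is the transition operator of $U_j$. Hence $|\mathbb E\log\rho_j-\lambda|\le C\omega^j$ for $j\ge1$. Finally,

$$\log\frac{|\xi_N|}{|\xi_0|}=\log\frac{t_0}{|\xi_0|}+\sum_{j=1}^{N-1}\log\rho_j+\log(1+\|U_N\|),$$

and the first and last terms have bounded means. This proves (11). $\square$

We next compare the recursion with the model. Let $X^i$ be a possible state at iteration $k_i$. Say that $(k_i,X^i)$ *has limit* $(\xi,c)$ if

$$k_i\to\infty,\qquad X^i/|X^i|\to\xi,\qquad\gamma_{k_i}^{-1/2}/|X^i|\to c\in[0,\infty].$$

Every sequence with $k_i\to\infty$ has a subsequence with a limit.

**Lemma 3.3** Start the recursion from $X_{k_i}=X^i$, where $(k_i,X^i)$ has limit $(\xi,c)$. Fix $N\ge1$.

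(i) If $c>0$, then $(X_{k_i+j}/|X^i|)_{j\le N}$ converges in distribution to the model with cap $c$ started at $\xi$.

(ii) If $c=0$, then $\mathbb P(M_{k_i}=\gamma_{k_i})\to1$ and $|X_{k_i+N}|/|X^i|\le q^N+o_p(1)$.

*Proof.* (i) Write $\xi=(x,t)$ and $n_i=|X^i|^{-2}$. Since $c>0$, we have $X^i\to0$. By Donsker's theorem for triangular arrays, $B_i(u)=n_i^{-1/2}S_{\lfloor n_iu\rfloor}$ converges, in the locally uniform topology, to a Brownian motion $B$ with covariance $\Sigma$. The error of a mean of $un_i$ observations, divided by $|X^i|$, equals $B_i(u)/u$.

It follows that $V_{k_i}/|X^i|$ converges, jointly with $B_i$, to $Hx+tW$. For a shared pilot with $t>0$, $W=tB(t^{-2})$. For a separate pilot, $W$ is independent of $B$. If $t=0$, the scaled pilot noise vanishes in $L^2$.

By (8) and (9), $\tau_{k_i}/|X^i|$ converges jointly to $t'=\min\{c,a\|Hx+tW\|\}$, which is a.s. positive and finite. Continuity of $B$ then gives $\hat Z_{k_i}\xrightarrow{\rm d}t'B(t'^{-2})$, again jointly. Given $W$, the number $t'$ is fixed. The Brownian covariance shows that $t'B(t'^{-2})$ is then normal with mean $\chi W$ and covariance $(1-\chi^2)\Sigma$, with $\chi$ as in Definition 2.

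This proves the one-step statement for every convergent sequence of scaled states with nonzero limit. The new limiting state is a.s. nonzero, and the cap is unchanged because $\gamma_{k+1}/\gamma_k\to1$. The Markov property and induction give the claim for $N$ steps.

(ii) Here $\gamma_{k_i}|X^i|^2\to\infty$. The first claim follows from (8), (9) and Lemma 3.1(i). For the second, iterate (7), using $\tau_{k_i+j}\le\gamma_{k_i}^{-1/2}=o(|X^i|)$ and Lemma 3.1(ii). $\square$

**Lemma 3.4** If $\lambda<0$, there is $s\in(0,1/8)$ such that

$$\mathbb E_k|X_{k+j}|^s\le C\omega^j|X_k|^s\qquad(k\ge1,\ j\ge0).$$

*Proof. The model without a cap.* By (11), choose $N$ so that $L=\log(|\xi_N|/|\xi_0|)$ has mean at most $-1$ for every $\xi_0$. By (3) and (10), $\mathbb Ee^{|L|/2}$ is bounded uniformly in $\xi_0$. Thus $\mathbb Ee^{sL}\le1-s+Cs^2<1$ for some small $s\in(0,1/8)$. Iterating gives

$$\mathbb E|\xi_j|^s\le C\omega^j|\xi_0|^s.\tag{12}$$

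*The model with a finite cap $c$.* By (12), there is $\varepsilon>0$ with the following property. From any state with $|\xi|<\varepsilon$, the uncapped model satisfies $\sup_j|\xi_j|<c$ and tends to zero with probability at least $1/2$. On that event the capped model coincides with it.

From every state, the capped model reaches $\{|\xi|<\varepsilon\}$ with positive probability. Indeed, after one step $t_{j-1}>0$, so $Hx_j+t_{j-1}W_j$ has a positive density. With positive probability, $t_j$ and $t_jZ_j$ are then as small as we like for any fixed number of steps, while $A$ contracts $x_j$.

The update (3) is continuous in the state, so this hitting probability is lower semicontinuous. It is therefore bounded below on each compact set $\{\varepsilon\le|\xi|\le b\}$. Since $t_j\le c$, the sequence $\xi_j$ is bounded in $L^2$, and $\liminf_j|\xi_j|<\infty$ a.s. Lévy's zero–one law now gives $\xi_j\to0$ a.s. Hence $\mathbb E|\xi_j|^s\to0$.

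*The recursion.* We claim that there are $k_0$ and $N_0$ such that, for every $k\ge k_0$ and every state $X$, some $N\in[1,N_0]$ satisfies

$$\mathbb E\big[|X_{k+N}|^s\mid X_k=X\big]\le\tfrac12|X|^s.\tag{13}$$

Otherwise there are $(k_i,X^i)$, with $k_i\to\infty$, for which (13) fails for all $N\le i$. Pass to a subsequence with limit $(\xi,c)$. If $c>0$, choose $N$ with $\mathbb E|\xi_N|^s<1/2$. If $c=0$, choose $N$ with $q^{Ns}<1/2$. Lemma 3.3 gives a contradiction, with uniform integrability supplied by Lemma 3.1(iii).

For $k\ge k_0$, repeated use of (13) gives stopping times $k=T_0<T_1<\cdots$, with gaps at most $N_0$, such that $\mathbb E_k|X_{T_i}|^s\le2^{-i}|X_k|^s$. Time $k+j$ lies in $[T_i,T_i+N_0)$ for some $i\ge j/N_0-1$. Apply Lemma 3.1(iii) within these intervals and sum over such $i$. The same lemma handles the finitely many iterations before $k_0$. $\square$

*Proof of Theorem 1(i).* This follows from Lemma 3.1(iv) and the Borel–Cantelli lemma.

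*Proof of Theorem 1(ii).* By Lemma 3.4, $X_k\to0$ geometrically fast a.s. Since $\gamma_k$ is subgeometric, $\gamma_k|X_k|^2\to0$ a.s. Thus, on almost every path, all subsequential limits of $(k,X_k)$ have $c=\infty$.

Fix $L$, and let $\phi$ be a bounded continuous function of $(\hat U_{k+j},\hat\rho_{k+j})_{|j|\le L}$. For $N>L$, Lemmas 3.2 and 3.3 show that $\mathbb E_{k-N}\phi$ is a.s. asymptotically within $C\omega^{N-L}\sup|\phi|$ of the stationary expectation. Take expectations, and let $k$ and then $N$ tend to infinity. This yields

$$(\hat U_{k+j},\hat\rho_{k+j})_{|j|\le L}\xrightarrow{\rm d}(U_j,\rho_j)_{|j|\le L},\tag{14}$$

with the stationary sequence on the right.

By Lemmas 3.4 and 3.1(iv), for $0\le j\le k$,

$$\mathbb E(M_{k-j}/M_k)^{s/2}\le C\omega^j\,\mathbb E(1+\|\hat U_{k-j+1}\|)^s\le C\omega^j.\tag{15}$$

Now

$$\sqrt{\Gamma_k}\,\theta_{k+1}=\hat U_{k+1}\Big(1+2\sum_{j=1}^{k-1}\frac{M_{k-j}}{M_k}+\frac{M_0}{M_k}\Big)^{1/2},$$

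and $M_{k-j}/M_k=(\hat\rho_k\cdots\hat\rho_{k-j+1})^2$. By (15), the terms with $j>L$ are negligible in probability as $L\to\infty$, uniformly in $k$. The series in (6) converges a.s. by the ergodic theorem. Hence (14) proves (6).

By (15) and Lemma 3.1(iii), the variables $\log\hat\rho_k$ are uniformly integrable. Therefore

$$\lim_{k\to\infty}\mathbb E\Big|\frac1L\sum_{j=1}^L\log\hat\rho_{k+j}-\lambda\Big|=\mathbb E\Big|\frac1L\sum_{j=1}^L\log\rho_j-\lambda\Big|.$$

The right side tends to zero as $L\to\infty$. Averaging over blocks gives $k^{-1}\log\tau_k\to\lambda$ in $L^1$. Since $1\le\Gamma_k/M_k=O_p(1)$, the growth rate of $\Gamma_k$ follows.

*Proof of Theorem 1(iii).* We first show, for any sign of $\lambda$, that

$$\lim_{\delta\downarrow0}\limsup_{k\to\infty}\mathbb P(\|\hat U_{k+1}\|\le\delta)=0.\tag{16}$$

If not, there are $\delta_i\to0$ and a sequence $(k_i,X^i)$ with a limit $(\xi,c)$ along which the conditional probability of $\|\hat U_{k_i+1}\|\le\delta_i$ is bounded below.

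If $c>0$, then $\hat U_{k_i+1}\xrightarrow{\rm d}Ax_0/t_0-\eta Z_0$. This limit is a.s. nonzero: it has a conditional density on $\{\chi_0<1\}$, and it equals $Ax_0/t_{-1}-\eta W_0$ on $\{\chi_0=1\}$. If $c=0$, then with probability tending to one, $\hat U_{k_i+1}$ equals a fixed vector minus $\eta S_{\gamma_{k_i}}/\sqrt{\gamma_{k_i}}$. The latter has bounded density by (F1). Both cases give a contradiction.

Next we show that $\Gamma_k/M_k\xrightarrow{\rm p}\infty$. The series in (6) diverges a.s., by the ergodic theorem if $\lambda>0$ and by (F3) if $\lambda=0$. Fix $b,\varepsilon>0$. By Lemma 3.2 there are $L<N$ such that the uncapped model, from any initial state, satisfies

$$\mathbb P\Big(\sum_{j=1}^L(t_N/t_{N-j})^2\le b\Big)\le\varepsilon.$$

Consider the lower bound

$$\frac{\Gamma_{k+N}}{M_{k+N}}\ge\max\Big\{\sum_{j=1}^L\frac{M_{k+N-j}}{M_{k+N}},\ \frac{\gamma_1+\cdots+\gamma_k}{M_{k+N}}\Big\}$$

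along any sequence of iterations $k$ and starting states with a limit $(\xi,c)$.

If $c=\infty$, Lemma 3.3 shows that the first entry is at most $b$ with limiting probability at most $\varepsilon$. If $c<\infty$, then $\mu_k=O(\gamma_k)$, so Lemma 3.1 gives $M_{k+N}=O_p(\gamma_k)$. The second entry then diverges in probability, because $\gamma_{k+1}/\gamma_k\to1$. Every sequence has a subsequence with a limit, so $\limsup_k\mathbb P(\Gamma_k/M_k\le b)\le\varepsilon$, as required.

Together with (16), this proves

$$\Gamma_k\|\theta_{k+1}\|^2=(\Gamma_k/M_k)\|\hat U_{k+1}\|^2\xrightarrow{\rm p}\infty.$$

Finally,

$$\frac{\Gamma_k}{\Gamma_{k-1}}=1+\frac{M_{k-1}}{\Gamma_{k-1}}\Big(1+\frac{M_k}{M_{k-1}}\Big)\xrightarrow{\rm p}1.$$

The logarithms of these ratios are uniformly integrable by Lemma 3.1(iii). Hence $\mathbb E\log\Gamma_k=o(k)$. $\square$

The limit in (6) depends on the noise only through $\Sigma$, and it does not depend on $\{\gamma_k\}$ or the starting values. If $A\ne0$, it has an infinite $d$th moment and so is not normal. This follows from (4), since $AU_0\ne0$ a.s. and $\mathbb E[\rho_0^{-d}\mid U_0]=\infty$.

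We now turn to the sign of $\lambda$. Define

$$\alpha_*=\frac{\mathbb E\|W\|^2}{(\mathbb E\|W\|)^2},\qquad\alpha_0=\frac{\mathbb E\|W\|^2}{\exp(\mathbb E\log\|W\|^2)}.$$

Jensen's inequality gives $1<\alpha_*<\alpha_0$. For isotropic noise in dimensions one, two and three, $\alpha_*$ equals $\pi/2$, $4/\pi$ and $3\pi/8$.

**Theorem 2** Fix $h$ and $\Sigma$.

(i) For each admissible $\beta$, $\lambda<0$ for all sufficiently small $\alpha$, and $\lambda>0$ for all $\alpha\ge\alpha_0$.

(ii) Let the pilot be separate. If $\alpha<\alpha_*$, then $\lambda<0$ for all sufficiently large $\beta$. If $\alpha>\alpha_*$, then $\lambda>0$ for all sufficiently large $\beta$.

(iii) If the pilot is separate and $H=\beta I$, then $\lambda=\frac12\log(2\alpha/\alpha_0)$.

*Proof of Theorem 2(i) and (iii).* By (3), $\mathbb E|\xi_1|\le(q+Ca)|\xi_0|$, with $C$ independent of $\alpha$. For small $\alpha$, Jensen's inequality and (11) give $\lambda<0$. By (F2) and $\Pi(\{0\})=0$,

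$$\lambda>\ell(0)=\tfrac12\log(\alpha/\alpha_0).$$

This proves (i). In (iii), $HU_1=-W_0'$, so $\rho_1$ has the law of $\sqrt2\,a\|W\|$.

*Proof of Theorem 2(ii).* Constants in this proof do not depend on $\eta$.

Suppose $\alpha<\alpha_*$, so that $\mathbb E(a\|W\|)<1$. Choose $p\in(1,2]$ with $\mathbb E(a\|W\|)^p<1$. Start the uncapped model at $(x,t)$. Minkowski's inequality and convexity give

$$\mathbb Et_0^p\le\omega t^p+C\|x\|^p.$$

The vector $Z_0$ is symmetric and independent of $t_0$, and $\frac12(\|y+w\|^p+\|y-w\|^p)\le\|y\|^p+\|w\|^p$. Thus, for small $\eta$,

$$\mathbb E\|x_1\|^p\le(1-\eta l_0/2)\|x\|^p+C\eta^p\,\mathbb Et_0^p.$$

Since $p>1$, these inequalities show that $\|x\|^p+\eta^{(1+p)/2}t^p$ contracts in expectation by the factor $1-\eta l_0/4$ for small $\eta$. Jensen's inequality and (11) give $\lambda<0$.

Now suppose $\alpha>\alpha_*$. By (i), we may assume $\alpha<\alpha_0$. Then $\mathbb E\log(a\|W\|)<0$ and $\mathbb E(a\|W\|)>1$, so there is $\kappa\in(0,1)$ with

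$$\mathbb E(a\|W\|)^\kappa=1.$$

We show that the noise contributes a positive amount of order $\eta^\kappa$ to $\lambda$, while the contraction contributes only $O(\eta)$.

*Step 1: a smoothed logarithm.* Let $R$ be as in (F4), with $B_i$ distributed as $a\|W\|$, and independent of everything else. Let $e$ be a unit vector and $\zeta\sim N(0,I)$. Put

$$g(y)=\mathbb E\log\|e+y\zeta\|,\qquad G(z)=\mathbb Eg(zR).$$

Differentiating the normal density gives

$$yg'(y)=\mathbb E\Big[(\|\zeta\|^2-d)\log\frac{\|e+y\zeta\|}{1+y}\Big].$$

By (10) with $H=\Sigma=I$, the logarithm has a bounded fourth moment. Splitting at $y\|\zeta\|=1/2$ shows that its $L^2$ norm is at most $C\min\{1,y\}$. Hence

$$|g'(y)|\le C\min\{1,1/y\}.\tag{17}$$

Since $G(z)=\int_0^\infty g'(y)\,\mathbb P(R>y/z)\,dy$, (F4) and dominated convergence give

$$|G(z)|\le Cz^\kappa\quad(z>0),\qquad\lim_{z\downarrow0}\frac{G(z)}{z^\kappa}=C_1:=C_0\kappa\int_0^\infty g(y)y^{-1-\kappa}\,dy.\tag{18}$$

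The constant $C_1$ is positive. Projection onto $e$ and symmetry give $g(y)\ge\frac12\mathbb E\log|1-y^2(e^T\zeta)^2|$. By Fubini's theorem and scaling, positivity then follows from the classical integral

$$\int_0^\infty\log|1-y^2|\,y^{-1-\kappa}\,dy=\frac\pi\kappa\cot\frac{\pi\kappa}2,$$

which is positive because $\kappa<1$.

*Step 2: an identity for $\lambda$.* Let $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$ and define

$$F(x,t)=\mathbb E\log\|x+\eta tRW\|_\Sigma=\log\|x\|_\Sigma+G(\eta t/\|x\|_\Sigma).$$

Start the uncapped model with $t_{-1}=1$ and $x_0\sim\Pi$. The sequence $F(x_j,t_j)-\log t_j=F(U_j/\rho_j,1)$ is stationary. It is integrable by (10) and $0\le\mathbb E\log R<\infty$. Therefore

$$\lambda=\mathbb E[F(x_1,t_1)-F(x_0,t_0)].$$

The variable $R^2$ has the same law as $1+a^2\|W_1\|^2R^2$. Adding the variances of conditionally independent normal vectors gives

$$\mathbb E\big[F(x_1,at_0\|W_1\|)\mid x_0,t_0\big]=F(Ax_0,t_0).$$

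By (17), $F$ is uniformly Lipschitz as a function of $\log\|x\|_\Sigma$. Thus $|F(Ax_0,t_0)-F(x_0,t_0)|\le C\eta$ for small $\eta$. It follows that

$$\lambda=\int\Delta\,d\Pi+O(\eta),\tag{19}$$

where

$$\Delta(u)=\mathbb E\Big[G\Big(\frac{\eta a\|Hu+W\|}{\|u\|_\Sigma}\Big)-G\Big(\frac{\eta a\|W\|}{\|u\|_\Sigma}\Big)\Big].$$

*Step 3: estimates for $\Delta$.* If $\|u\|\le1$, the likelihood ratio of $Hu+W$ with respect to $W$ differs from one by at most $C\|u\|$ in $L^2$. Cauchy–Schwarz and (18) give

$$|\Delta(u)|\le C\eta^\kappa\|u\|^{1-\kappa}\qquad(\|u\|\le1).\tag{20}$$

If $\|u\|\ge1$, (18) gives $|\Delta(u)|\le C\eta^\kappa$ directly. In particular, $\lambda\to0$ as $\eta\to0$.

Fix $\delta>0$. On $\{\|u\|\ge\delta\}$, the arguments of $G$ are at most $C\eta(1+\|W\|/\delta)$. So (18) gives, uniformly on this set,

$$\frac{\Delta(u)}{\eta^\kappa}\longrightarrow\psi(u):=C_1a^\kappa\,\frac{\mathbb E\|Hu+W\|^\kappa-\mathbb E\|W\|^\kappa}{\|u\|_\Sigma^\kappa}.\tag{21}$$

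The function $\psi$ is continuous, is positive by (F2), and has positive lower limit at infinity. It is therefore bounded away from zero on each set $\{\|u\|\ge\delta\}$.

*Step 4: the invariant law stays away from zero.* The function $\ell$ is continuous, does not depend on $\eta$, and has $\ell(0)<0$. Choose $\delta_0\in(0,1)$ so that $\ell(u)\le\ell(0)/2$ for $\|u\|\le\delta_0$. Put $w=\Pi(\|u\|>\delta_0)$. Lemma 3.2 and Cauchy–Schwarz give

$$\lambda\le\tfrac12\ell(0)(1-w)+C\sqrt w.$$

Since $\lambda\to0$, there is $w_0>0$ such that $w\ge w_0$ for all small $\eta$. By (19)–(21), for every $\delta<\delta_0$,

$$\liminf_{\eta\downarrow0}\frac\lambda{\eta^\kappa}\ge w_0\inf_{\|u\|\ge\delta_0}\psi(u)-C\delta^{1-\kappa}.$$

The right side is positive for small $\delta$. $\square$

Two examples with a separate pilot and $h(\theta)=\theta$ illustrate the theorem. First take standard normal noise in two dimensions and $\beta=1$. By (iii), the critical tolerance is $\alpha_0/2\approx0.8905$. Thus $\alpha=0.9$ is inefficient. Yet it satisfies the conditions $\alpha<1$ and $\beta>(1+\alpha)l_1^2/(2l_0)$ under which Hashemi, Ghosh, and Pasupathy (2014) analyze their idealized rule.

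Next take $d=1$ and $\alpha=1.7$. The recursion is efficient for $\beta=1$, since now $\alpha_0/2\approx1.781$. It is inefficient for all large $\beta$, since $1.7>\pi/2$. Shortening the step can therefore destroy efficiency.

Definition 1 measures the error only at the ends of iterations. A user with a fixed budget may have to stop during a very long one. Let $\theta(i)=\theta_k$ for $\Gamma_{k-1}<i\le\Gamma_k$, and define

$$K_n=\sum_{i=1}^n\mathbb E\|\theta(i)\|^2.$$

This is the expectation of the cost used by Lai and Robbins (1979) for stochastic approximation. A mean squared error of order $1/i$ would give $K_n=O(\log n)$.

**Theorem 3** If $\lambda<0$ and $d\ge3$, then

$$\lim_{n\to\infty}\frac{K_n}{\log n}=\frac{\mathbb E\big[\|U_0\|^2(1+\rho_0^{-2})\big]}{2|\lambda|}\in(0,\infty),$$

where the expectation is stationary. If $\lambda\ge0$ or $d\le2$, then $K_n/\log n\to\infty$.

*Proof.* We have $D_k=\|\hat U_k\|^2(1+\hat\rho_k^{-2})$ and

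$$\sum_k\mathbb E[D_k;\,\Gamma_k\le n]\le K_n\le\sum_k\mathbb E[D_k;\,\Gamma_{k-1}<n].$$

Take $0<b<1/(2|\lambda|)$ if $\lambda<0$, and any $b>0$ otherwise. Theorem 1 gives $\mathbb P(\Gamma_{\lfloor b\log n\rfloor}\le n)\to1$. Thus, for every $y>0$,

$$\liminf_n\frac{K_n}{\log n}\ge b\liminf_k\mathbb E\min\{D_k,y\}.\tag{22}$$

If $\lambda\ge0$, the last lower limit is positive by (16). Since $b$ is arbitrary, $K_n/\log n\to\infty$.

Suppose $\lambda<0$. By (14), $D_k\xrightarrow{\rm d}D=\|U_0\|^2(1+\rho_0^{-2})$. Letting $y\to\infty$ and $b\uparrow1/(2|\lambda|)$ in (22) gives the lower bound $\mathbb ED/(2|\lambda|)$. For $d\le2$ this is infinite, because $\mathbb E\|Hu+W\|^{-2}=\infty$ for every $u$.

For $d\ge3$, Lemma 3.1(iv) bounds $D_k$ in $L^{21/20}$, so $\mathbb ED_k\to\mathbb ED<\infty$. Take $b>1/(2|\lambda|)$. Hölder's inequality gives

$$K_n\le(b\,\mathbb ED+o(1))\log n+C\sum_{k>b\log n}\mathbb P(\Gamma_{k-1}<n)^{1/21}.$$

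The probabilities in this sum tend to zero uniformly, by Theorem 1(ii). Each is also at most $Cn^{s/2}\omega^k$ by Lemma 3.4, since $\Gamma_{k-1}<n$ forces $|X_k|>n^{-1/2}$. The sum is therefore $o(\log n)$. Let $b\downarrow1/(2|\lambda|)$. $\square$

In the form used in their proofs, the efficiency criterion of Hashemi, Ghosh, and Pasupathy (2014) asks for a deterministic sequence $\nu_k$ with $\Gamma_k=O_p(\nu_k)$ and $\mathbb E\|h(\theta_k)\|^2=O(1/\nu_k)$. The pilot rules never meet this criterion, which is why Definition 1 uses the realized work.

**Corollary 4** No deterministic positive sequence $\nu_k$ satisfies both $\Gamma_k=O_p(\nu_k)$ and $\|h(\theta_k)\|^2=O_p(1/\nu_k)$.

*Proof.* Such a sequence would make the recursion efficient, so $\lambda<0$. By (16), it would also make $\log(M_{k-1}/\nu_k)$ tight. By (14), there would then be $b<\infty$ such that, for every $N$, the stationary sum $\sum_{j=1}^N\log\rho_j$ lies in some deterministic interval of length $b$ with probability at least $1/2$.

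Let $f=\sum_{j\ge0}(Q^j\ell-\lambda)$, which belongs to $L^2(\Pi)$ by the proof of Lemma 3.2. The variables

$$\log\rho_j-\lambda+f(U_{j+1})-f(U_j)$$

are stationary, ergodic, square-integrable martingale differences. They have positive variance, because $(\rho_j,U_{j+1})$ has a joint density given $U_j$. By the martingale central limit theorem, $N^{-1/2}\sum_{j=1}^N(\log\rho_j-\lambda)$ has a nondegenerate normal limit. This contradicts the existence of $b$. $\square$

## 4 CONCLUDING REMARKS

Under Assumptions 2.1–2.3, the pilot rules generate geometric growth of the work and attain the canonical rate exactly when $\lambda<0$. The minimum sample size secures consistency but has no effect on this criterion. For a separate pilot and small steps, the boundary is set by the first absolute moment of the limiting noise. Dimension enters the mean squared error separately: in one and two dimensions, pilot means near zero produce very long iterations too often.

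Our results are asymptotic. We have not determined the small-step threshold for a shared pilot, the small-step behavior at $\alpha=\alpha_*$, or whether $\lambda$ always changes sign only once as $\alpha$ increases. Rules that never decrease the sample size, and pilots that reuse random numbers from the preceding iteration, lead to different limiting chains and are not covered here.
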